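\documentclass{elsarticle}

\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Odd}{\mathrm{Odd}}
\newcommand{\TSP}{\mathit{TSP}}
\newcommand{\MST}{\mathit{MST}}
\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\qedf}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Random Matchings, Tours, and Spanning Trees in Balanced\\
Hierarchically Separated Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the bounds of Csaba, Plick and Shokoufandeh on the
expected costs of optimal matchings, tours, and spanning trees, monochromatic
and bichromatic, for independent uniform points on the leaves of a balanced
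hierarchically separated tree. All six problems are handled by one exact formula
for forests of bounded degree. The matching bound must exclude one degenerate
case: an odd number of points on a tree with two leaves. The formula also yields
the concentration inequalities for the monochromatic problems.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Optimization problems on a metric space are often studied by replacing the space
with a tree, on which solutions can be assembled one scale at a time. When the
input is random, this leads to a basic question: {\em How does the cost of the
best matching, tour, or spanning tree on random leaves grow with the number of
points?}

For Euclidean samples the question goes back to Beardwood, Halton and
Hammersley~\cite{BHH}, who treated tours, and to Ajtai, Koml\'os and
Tusn\'ady~\cite{AKT}, who treated matchings between two samples in the square.
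The trees considered here are a special case of Bartal's hierarchically
separated trees~\cite{Bartal}. For integers $b\ge2$ and $\delta\ge1$ and for
$0<\lambda<1$, the balanced $(b,\delta,\lambda)$-HST is the complete $b$-ary tree
of depth $\delta$ in which the edges between levels $k-1$ and $k$ have weight
$\lambda^k$. The root is in level $0$.

Write $M$, $\TSP$ and $\MST$ for the optimal costs on $n$ independent uniform
leaves. Write $M'$, $\TSP'$ and $\MST'$ for the costs on $n$ red and $n$ blue
such leaves when only red-blue edges are allowed. Abrahamson, Csaba and
Shokoufandeh~\cite{ACS} found the order of $\E M'$, and Csaba, Plick and
Shokoufandeh~\cite{CPS} found the orders of the other five expectations.

\begin{theorem}[\cite{ACS,CPS}]\label{main}
Let $n\ge b$ and $h=\min(\delta,\lfloor\log_b n\rfloor)$. On the balanced
$(b,\delta,\lambda)$-HST,
\begin{align*}
\E M,\ \E\,\TSP,\ \E\,\MST,\ \E\,\MST'
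  &=\Theta\Big(\sum_{k=1}^h(b\lambda)^k\Big),\\
\E M',\ \E\,\TSP'
  &=\Theta\Big(\sqrt n\,\sum_{k=1}^h(\sqrt b\,\lambda)^k\Big),
\end{align*}
with constants depending only on $b$ and $\lambda$, except that $M=0$ when
$b=2$, $\delta=1$ and $n$ is odd.
\end{theorem}

The two restrictions are not spelled out in~\cite{CPS}, but both are necessary.
For $n<b$ the sums are empty. If an odd number of points lie on two leaves, all
but one of them can be matched at no cost.

The proof in~\cite{CPS} analyzes the problems separately. It counts transits for
matchings, estimates the distribution of the lowest two-colored ancestor for the
bichromatic MST, and uses a fourth moment for the bichromatic TSP. Deep trees are
then reduced to shallow ones by lifting the points. We need none of these steps.
Matchings, Hamiltonian paths and spanning trees are all maximal forests under a
degree bound, and the number of components of such a forest depends only on the
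number of points of each color. This gives one formula for all the problems
(Proposition~\ref{formula}), after which each expectation takes a few lines. The
resulting bounds hold for all $n\ge2$, with absolute constants apart from the
lower bound for $M$ when $b=2$ and $n$ is odd.

Several instances of the formula are known. The closest earlier work is that of
Missarov and Stepanov~\cite{MS}, who showed that greedy algorithms solve the
matching, spanning tree and traveling salesman problems in $p$-adic spaces and
used this to study the mean costs. For spanning trees our formula is the
component-counting identity used by Avram and Bertsimas~\cite{AB}, and by
Correddu and Trevisan~\cite{CT} in the bipartite setting. For bichromatic
matching it is the usual formula for transportation on a tree; see
Kloeckner~\cite{Kloeckner}. Joining alternating paths from the leaves upward is
an idea of~\cite{CPS}, where the occupancy and parity probabilities used below
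also appear. Analyzing a greedy algorithm through the sizes of maximal feasible
sets is classical; see Korte and Hausmann~\cite{KH}. One can also bound
bichromatic costs by comparison with other problems, as in
\cite[Lemma~2.5]{CT} and \cite[Lemma~3.10]{GT}, but this takes further
constructions. Our contribution is to treat all six problems with one
construction, and to derive concentration from the same formula.

Section~\ref{defs} fixes the notation and Section~\ref{forests} proves the
formula. Sections~\ref{matching}--\ref{bitsp} apply it to prove
Theorem~\ref{main}, without appeal to any of the results above.
Section~\ref{conc} deals with concentration, and Section~\ref{concl} contains
closing remarks.

\section{Definitions of problems}\label{defs}

Throughout, $n\ge2$. In the monochromatic problems, $V$ consists of $n$ points
placed independently and uniformly on the leaves, and $G$ is the complete graph
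on $V$. In the bichromatic problems, $V$ consists of $n$ red and $n$ blue such
points, and $G$ is the complete bipartite graph between the colors. Points on the
same leaf are distinct vertices of $G$. The weight of an edge $xy$ is the tree
distance $d(x,y)$.

\smallskip
{\bf Minimum matching ($M$, $M'$):} the least weight of a matching of $G$ that
leaves at most one point uncovered.

{\bf Traveling salesman tour ($\TSP$, $\TSP'$):} the least weight of a
Hamiltonian cycle of $G$. A tour on two points uses their edge twice.

{\bf Minimum spanning tree ($\MST$, $\MST'$):} the least weight of a spanning
tree of $G$.
\smallskip

The \emph{cell} $V_v$ of a tree vertex $v$ is the set of points in the subtree of
$v$. We write $X(v)$ for its size, and $R(v)$ and $B(v)$ for its numbers of red
and blue points. The $b^k$ cells of level $k$, some possibly empty, partition
$V$, and
\begin{equation}\label{dist}
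d(x,y)=2\sum_{k=1}^{\delta}\lambda^k\,
\mathbf 1[\,x\text{ and }y\text{ lie in different cells of level }k\,].
\end{equation}
Our bounds are stated in terms of $m_k=\min(n,b^k)$ and
\[
S=\sum_{k=1}^{\delta}\lambda^k m_k,\qquad
S'=\sum_{k=1}^{\delta}\lambda^k\sqrt{n\,m_k}.
\]
When a level $k\ge1$ is fixed, we abbreviate $m=m_k$ and $p=b^{-k}$, and
$\sum_v$ runs over the $1/p$ vertices of that level. Thus $m\ge2$, $p\le1/2$ and
$pm\le1$. All our lower bounds use the following estimate.

\begin{observation}\label{basic}
If $a>0$, $0\le y\le1$ and $ny\ge apm$, then
\[1-(1-y)^n\ge(1-e^{-a})\,pm.\]
\end{observation}

\prf The left side is at least $1-e^{-apm}$, and $1-e^{-ax}\ge(1-e^{-a})x$ on
$[0,1]$ by concavity. \qedf

\section{Maximal forests}\label{forests}

Fix $\Delta\in\{1,2,\infty\}$. A \emph{$\Delta$-forest} on $U\subseteq V$ is an
acyclic subgraph of $G$ with vertex set $U$ and all degrees at most $\Delta$. It
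is \emph{maximal} if it is contained in no other $\Delta$-forest on $U$.

\begin{lemma}\label{count}
All maximal $\Delta$-forests on $U$ have the same number $c(U)$ of components. We
have $c(\emptyset)=0$. If $U$ has $N\ge1$ points ($r$ red and $s$ blue in the
bichromatic case), then $c(U)$ is given by the table
\[
\begin{array}{l|ccc}
 &\Delta=1&\Delta=2&\Delta=\infty\\ \hline
\text{monochromatic}&\lceil N/2\rceil&1&1\\
\text{bichromatic}&\max(r,s)&\max(|r-s|,1)&
  1\text{ if }rs>0,\ \ N\text{ if }rs=0.
\end{array}
\]
\end{lemma}

\prf For $\Delta=1$, a maximal matching has $\lfloor N/2\rfloor$ edges in a
complete graph and $\min(r,s)$ edges in a complete bipartite graph. For
$\Delta=\infty$, a maximal forest has the same components as $G[U]$.

For $\Delta=2$ the components are paths, possibly single points, and by
maximality no edge of $G$ joins ends of two different paths. In the monochromatic
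case there is therefore only one path. In the bichromatic case, a single path
forces $|r-s|\le1$. If there are several paths, then all their ends have the same
color. Each path has exactly one more point of that color than of the other, so
there are $|r-s|$ paths. \qedf

\begin{proposition}\label{formula}
The least weight of a maximal $\Delta$-forest on $V$ is
\[
\Phi_\Delta=2\sum_{k=1}^{\delta}\lambda^kZ_k,\qquad\text{where}\quad
Z_k=\sum_{v\text{ in level }k}c(V_v)\ -\ c(V).
\]
\end{proposition}

\prf Let $F$ be a maximal $\Delta$-forest on $V$; it has $c(V)$ components.
Delete the edges of $F$ that join different cells of level $k$. Each deletion
adds one component, and the forests $F[V_v]$ remain. Each $F[V_v]$ extends to a
maximal $\Delta$-forest on $V_v$, so it has at least $c(V_v)$ components. Hence
at least $Z_k$ edges were deleted. By~\eqref{dist}, the weight of $F$ is at least
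$2\sum_k\lambda^kZ_k$, with equality if every $F[V_v]$ is maximal.

To obtain such an $F$, choose a maximal $\Delta$-forest in the cell of each leaf
and work upward. At each vertex $v$, extend the union of the forests of its
children to a maximal $\Delta$-forest on $V_v$. The forest obtained at the root
is maximal in every cell. \qedf

By Lemma~\ref{count}, the maximal $\Delta$-forests on $V$ for $\Delta=1,2,\infty$
are, respectively, the matchings that miss at most one point, the Hamiltonian
paths, and the spanning trees of $G$. So $\Phi_1$ is the matching cost and
$\Phi_\infty$ is the spanning tree cost.

Every tour contains a Hamiltonian path. Conversely, the ends of a Hamiltonian
path are adjacent in $G$, since in the bichromatic case the path has $2n$ points.
By the triangle inequality, the edge between them weighs no more than the path.
Thus, in both cases,
\begin{equation}\label{tour}
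\Phi_2\le\text{optimal tour cost}\le2\Phi_2 .
\end{equation}

\section{Monochromatic matching}\label{matching}

Take $\Delta=1$. Let $O_k\le m$ be the number of cells of odd size in level $k$,
and let $\Odd(n)\in\{0,1\}$ be the parity of $n$. The table gives
$2Z_k=O_k-\Odd(n)$. By independence $\E(-1)^{X(v)}=(1-2p)^n$, so
Observation~\ref{basic} with $a=2$ yields
\[
\E O_k=\frac{1-(1-2p)^n}{2p}\ge\frac{1-e^{-2}}2\,m\ge\frac25\,m .
\]

\begin{theorem}\label{thm:m}
We always have $\E M\le S$. If $n$ is even or $b\ge3$, then $\E M\ge S/15$. If
$n$ is odd, $b=2$ and $\delta\ge2$, then $\E M\ge\lambda S/30$.
\end{theorem}

\prf We have $\frac25m-\Odd(n)\le2\,\E Z_k\le m$, and the left side is at least
$m/15$ whenever $n$ is even or $m\ge3$. This proves the first two claims. In the
last case $m_k\ge3$ for all $k\ge2$. These levels account for at least
$\lambda S/2$ of the sum $S$, because its first term is at most $1/\lambda$ times
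its second. \qedf

\section{Monochromatic TSP and MST}

For $\Delta=2$ and for $\Delta=\infty$ the table gives $Z_k=K_k-1$, where $K_k$
is the number of nonempty cells in level $k$. By Observation~\ref{basic} with
$a=1$,
\begin{equation}\label{occ}
m\ge\E K_k=\frac{1-(1-p)^n}{p}\ge(1-e^{-1})\,m\ge\frac35\,m .
\end{equation}

\begin{theorem}\label{thm:tsp}
$S/5\le\E\,\MST\le\E\,\TSP\le4S$.
\end{theorem}

\prf Since $m\ge2$, we get $m/10\le\E Z_k\le m$ from~\eqref{occ}. Hence
$\MST=\Phi_\infty=\Phi_2$ has mean between $S/5$ and $2S$. Now
apply~\eqref{tour}. \qedf

\section{Bichromatic MST}

In this section and the next, $K_k$ counts the cells of level $k$ that contain a
red point, so that~\eqref{occ} still holds. Let $I_k$ count the points whose cell
in level $k$ has no point of the other color. Since $np\,e^{-np}\le1$,
\[
\E I_k=2n(1-p)^n\le2\min(n,1/p)=2m .
\]

\begin{theorem}\label{thm:bimst}
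$S/5\le\E\,\MST'\le6S$.
\end{theorem}

\prf For $\Delta=\infty$ the table gives $K_k-1\le Z_k\le K_k+I_k$. Therefore
$m/10\le\E Z_k\le3m$. \qedf

\section{Bichromatic matching and TSP}\label{bitsp}

The last two costs are governed by the discrepancy $D_k=\sum_v|R(v)-B(v)|$. We
bound it from below by the standard device of passing to a characteristic
function.

\begin{lemma}\label{disc}
$\frac14\sqrt{nm}\le\E D_k\le2\sqrt{nm}$.
\end{lemma}

\prf Let $Y=R(v)-B(v)$ for one vertex $v$ of level $k$, so that
$\E D_k=\E|Y|/p$. We have $\E|Y|\le2np$ and
$\E|Y|\le\sqrt{\E Y^2}\le\sqrt{2np}$. Together these give the upper bound.

Put $\theta=\sqrt{m/n}\le1$. By independence,
\[
\E\cos\theta Y=|1-p+pe^{i\theta}|^{2n}=(1-y)^n,\qquad
y=2p(1-p)(1-\cos\theta)\in[0,1].
\]
Since $p\le1/2$ and $1-\cos\theta\ge\theta^2/3$, we have $ny\ge pm/3$. The
inequality $|x|\ge1-\cos x$ and Observation~\ref{basic} now give
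\[
\theta\,\E|Y|\ge1-(1-y)^n\ge(1-e^{-1/3})\,pm\ge pm/4 .
\]
Divide by $p\theta$. \qedf

\begin{theorem}\label{thm:bitsp}
$S'/4\le\E M'\le2S'$ and $S'/2\le\E\,\TSP'\le12S'$.
\end{theorem}

\prf For $\Delta=1$ the table gives $Z_k=\sum_v\max(R(v),B(v))-n=D_k/2$, so the
first claim follows from Lemma~\ref{disc}. A bichromatic tour is a union of two
disjoint perfect matchings, so $\TSP'\ge2M'$. For $\Delta=2$ the table gives
$Z_k\le D_k+K_k$, which has mean at most $3\sqrt{nm}$. Thus $\E\Phi_2\le6S'$,
and~\eqref{tour} finishes the proof. \qedf

\noindent{\bf Proof of Theorem~\ref{main}:} The first $h$ terms of $S$ and of
$S'$ form the two expressions in the theorem. If $h<\delta$, then $n<b^{h+1}$,
and in either sum the remaining terms add up to
\[
n\sum_{k=h+1}^{\delta}\lambda^k\le\frac{b\lambda}{1-\lambda}\,(b\lambda)^h .
\]
Here $(b\lambda)^h$ is the $h$th term of $S$, which is at most the $h$th term of
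$S'$. So $S$ and $S'$ have the stated orders, and Theorems~\ref{thm:m},
\ref{thm:tsp}, \ref{thm:bimst} and~\ref{thm:bitsp} apply. \qedf

\section{Concentration inequalities}\label{conc}

The monochromatic tail bounds of~\cite{CPS} are derived there from smoothness
lemmas and an isoperimetric inequality. With Proposition~\ref{formula}, it is
enough to note that the upper levels have few cells and the lower levels have
light edges.

We use McDiarmid's inequality~\cite{McD}: if $Y$ is a function of $n$ independent
variables, and changing any one of them changes $Y$ by at most $\gamma$, then
\[
\Prob(|Y-\E Y|\ge u)\le2\exp\big(-2u^2/(n\gamma^2)\big)
\quad\text{for all }u>0 .
\]
Let $L$ be any of $M$, $\TSP$ and $\MST$, and put
\[
t_j=\frac4{1-\lambda}\sum_{k=0}^{j}(b\lambda)^k .
\]

\begin{theorem}\label{thm:conc}
For every integer $j\ge0$,
\[\Prob(|L-\E L|\ge t_j)\le2\exp(-2b^{2j}/n).\]
\end{theorem}

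\prf Here $Z_k$ is $\lfloor O_k/2\rfloor$ or $K_k-1$. In either case
$0\le Z_k\le b^k$, and moving one point changes $Z_k$ by at most $1$. So moving
one point changes $Y=2\sum_{j<k\le\delta}\lambda^kZ_k$ by at most
$\gamma=2\lambda^j/(1-\lambda)$. Also
\[
0\le L-Y\le2\sum_{k=1}^j(b\lambda)^k+\frac{2\lambda}{1-\lambda}\le\frac{t_j}2,
\]
where $2\lambda/(1-\lambda)$ bounds the weight of the edge that closes a path
into a tour. Hence $|L-\E L|\ge t_j$ implies $|Y-\E Y|\ge t_j/2\ge\gamma b^j$,
and McDiarmid's inequality applies. \qedf

\begin{corollary}
Suppose that $b\lambda\ge1$, and let $\alpha=\log_b(b\lambda)$. There is a
constant $C=C(b,\lambda)$ such that, for all $t>0$ and any median $\mu$ of $L$,
\[
\Prob(|L-\E L|\ge t)\le2e^{-g(t)}\qquad\text{and}\qquad
\Prob(|L-\mu|\ge2t)\le4e^{-g(t)},
\]
where $g(t)=t^{2/\alpha}/(Cn)$ if $b\lambda>1$, and $g(t)=b^{t/C}/n$ if
$b\lambda=1$.
\end{corollary}

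\prf For $t<t_1$ and large $C$ we have $g(t)<\ln2$, because $n\ge2$, and both
bounds are trivial. Otherwise choose $j\ge1$ with $t_j\le t<t_{j+1}$. Then
$t=O(b^{\alpha j})$ if $b\lambda>1$ and $t=O(j)$ if $b\lambda=1$, with constants
depending only on $b$ and $\lambda$. So $g(t)\le b^{2j}/n$ for large $C$, and
Theorem~\ref{thm:conc} gives the first bound.

The second bound is trivial unless $2e^{-g(t)}<1/2$. In that case the first bound
forces $|\mu-\E L|<t$, and the second follows from it. \qedf

For $b=2^d$ with $d\ge2$ and $\lambda=1/2$, the exponent $2/\alpha$ equals
$2d/(d-1)$, as in~\cite{CPS}.

\section{Conclusion}\label{concl}

The table in Lemma~\ref{count} explains why six problems have only two growth
rates. For bichromatic matchings and tours, the degree bound forces at least one
edge out of a cell for each surplus point of its majority color. In the other
four problems, a cell contributes $O(1)$ such edges on average.

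Section~\ref{forests} uses only the fact that the distance is a nonnegative
combination of the separation indicators of nested partitions.
Proposition~\ref{formula} therefore holds on any finite ultrametric space, with
$2\lambda^k$ replaced by the gaps between consecutive distance values. To treat
other trees of this kind, or nonuniform samples, only the expected cell counts
need to be estimated anew.

\begin{thebibliography}{99}

\bibitem{ACS} J. Abrahamson, B. Csaba, and A. Shokoufandeh. Optimal random
matchings on trees and applications. In {\it APPROX--RANDOM 2008}, pages
254--265. Springer, 2008.

\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady. On optimal matchings.
{\it Combinatorica}, 4(4):259--264, 1984.

\bibitem{AB} F. Avram and D. Bertsimas. The minimum spanning tree constant in
geometrical probability and under the independent model: a unified approach.
{\it The Annals of Applied Probability}, 2(1):113--130, 1992.

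\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its
algorithmic applications. In {\it Proceedings of the 37th Annual Symposium on
Foundations of Computer Science}, pages 184--193, 1996.

\bibitem{BHH} J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path
through many points. {\it Proceedings of the Cambridge Philosophical Society},
55:299--327, 1959.

\bibitem{CT} M. Correddu and D. Trevisan. On minimum spanning trees for random
Euclidean bipartite graphs. arXiv:2107.08452, 2021.

\bibitem{CPS} B. Csaba, T. A. Plick, and A. Shokoufandeh. Optimal random
matchings, tours, and spanning trees in hierarchically separated trees.
arXiv:1307.6939, 2013.

\bibitem{GT} M. Goldman and D. Trevisan. Optimal transport methods for
combinatorial optimization over two random point sets. arXiv:2209.14615, 2022.

\bibitem{Kloeckner} B. Kloeckner. A geometric study of Wasserstein spaces:
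ultrametrics. arXiv:1304.5219, 2013.

\bibitem{KH} B. Korte and D. Hausmann. An analysis of the greedy heuristic for
independence systems. {\it Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In {\it Surveys
in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MS} M. D. Missarov and R. G. Stepanov. Combinatorial optimization
problems in ultrametric spaces. {\it Theoretical and Mathematical Physics},
136(1):1037--1047, 2003.

\end{thebibliography}
\end{document}
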